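\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\Read}{\mathsf{Read}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\avg}{avg}

\title{Small Weights Collapse Deep Attention\\ to Two Layers (And Not to One)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax attention on $n$ tokens in dimension $O(\log n)$ can be computed to error $1/\poly(n)$ in almost linear time when its logits have scale $o(\log n)$. [Alman and Song 2025] proposed that the price of this speed is \emph{layer collapse}: a deep network with small weights is close to a shallow one. Their error bound is $O(\eta)$ for weights of size $\eta$, so it is informative only as the weights vanish.

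We prove layer collapse at error $1/\poly(n)$ for the whole range $o(\log n)$. Every smooth transformer in this range whose depth and error amplification are $n^{o(1)}$ is approximated by a transformer of size $n^{o(1)}$ with only \emph{two} attention layers, both of which are plain averages. The shallow network is randomized and succeeds on each input with high probability. With three attention layers, one deterministic network works for all inputs.

Two layers are optimal. There is a two-layer network with arbitrarily small constant logits for which one attention layer needs size $n^{1-o(1)}$, even with large weights. For Self-Attention Networks with bounded value weights we obtain a trichotomy. The worst-case number of averaging layers needed is one for logits $o(1)$, exactly two for logits between $\Omega(1)$ and $o(\log n)$, and $n^{\Omega(1)}$ for logits $\Omega(\log n)$.
\end{abstract}

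\section{Introduction}

Large language models are deep stacks of attention layers \cite{vsp17}. Attention is the only operation through which tokens exchange information, so the number of layers is the number of rounds of interaction available to the model. We begin with the basic architecture.

\begin{definition}[Self-Attention Network]\label{def:san}
The input is $X=(x_1,\dots,x_n)$ with $x_i\in[-1,1]^D$. Set $h_i^0=x_i$. For each layer $\ell\in[L]$ and head $c\in[H]$, there are weights $Q_{\ell,c},K_{\ell,c}\in\R^{d\times D}$ and $V_{\ell,c}\in\R^{D\times D}$, and
\begin{align*}
a_i^{\ell,c}=\frac{\sum_{j}\exp(\langle Q_{\ell,c}h_i^{\ell-1},K_{\ell,c}h_j^{\ell-1}\rangle)\,h_j^{\ell-1}}{\sum_{j}\exp(\langle Q_{\ell,c}h_i^{\ell-1},K_{\ell,c}h_j^{\ell-1}\rangle)},
\qquad
h_i^\ell=h_i^{\ell-1}+\sum_{c=1}^H V_{\ell,c}\,a_i^{\ell,c}.
\end{align*}
The output is $(h_1^L,\dots,h_n^L)$. The arguments of $\exp$ are called logits.
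\end{definition}

\paragraph{Small Logits and Fast Algorithms}
Evaluating a layer directly takes quadratic time in $n$. For $d=O(\log n)$, Alman and Song \cite{as23} showed that error $1/\poly(n)$ is achievable in time $n^{1+o(1)}$ if queries and keys have entries $o(\sqrt{\log n})$. In their normalization, this means logits of scale $o(\log n)$. Under the Strong Exponential Time Hypothesis, they ruled out truly subquadratic time at scale $\Theta(\log n)$. It is natural to ask what a model gives up by staying below this threshold.

\paragraph{Rank Collapse and Layer Collapse}
Dong, Cordonnier and Loukas \cite{dcl21} showed that small weights drive all tokens to a common vector when there are no skip connections. Alman and Song \cite{as25} argued that with skip connections, small weights still make depth useless. They called this \emph{layer collapse}. Their theorem states that a network with weights bounded by $\eta$ is within $O(\eta)\|X\|_\infty$ of a one-layer network.

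That error is of the same order as the entire contribution of a layer. The fast algorithm, in contrast, tolerates growing logits and has inverse-polynomial error. The question behind \cite{as25} therefore remains:
\begin{center}
\emph{Can a transformer in the fast regime make use of many attention layers?}
\end{center}

\paragraph{Collapse to Two Layers}
We answer this question in the model commonly used for transformer expressivity \cite{sht23,cpw24}. The shallow network may use arbitrary token-wise maps, and its \emph{size} is its width times its bit precision. At size about $nD\log n$, one layer can give every token the whole input, so the interesting case is size $n^{o(1)}$. A \emph{pooling layer} is an attention layer whose logits are all zero. It gives each token the average of all value vectors.

\begin{theorem}[Main result, informal]\label{thm:informal}
Consider Self-Attention Networks with $d,D=O(\log n)$, with $n^{o(1)}$ layers and heads, and with value matrices of total norm $O(1)$. Let $B$ be the scale of the logits.
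\begin{enumerate}
\item If $B=o(\log n)$, then for every constant $C$, two pooling layers of size $n^{o(1)}$ achieve error $n^{-C}$, with probability at least $1-1/n$ on each input. Three attention layers achieve this deterministically, on all inputs.
\item For every constant $B>0$, there are a two-layer network and a constant $C$ such that one attention layer needs size $\Omega(n/\log\log n)$ to achieve error $n^{-C}$. This holds even with randomness and large weights.
\item If $B=o(1)$, one deterministic pooling layer of size $n^{o(1)}$ achieves error $n^{-C}$ for every constant $C$.
\item If $B=\Omega(\log n)$, some one-layer network needs $n^{\Omega(1)}$ pooling layers of size $n^{o(1)}$, even for error $1/3$.
\end{enumerate}
\end{theorem}

Part 1 is the main contribution, and it holds well beyond Definition~\ref{def:san}. It allows smooth MLPs and layer normalization, and it needs the bound on queries and keys only on the input at hand. The one further requirement is that the network amplifies perturbations by at most $n^{o(1)}$. At constant depth, this is automatic for weights of size $n^{o(1)}$. In short:
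\begin{center}
\emph{A smooth, stable transformer in the fast regime needs only two rounds of interaction.}
\end{center}
For example, if the tokens are spread over many machines, two global summations replace the $L$ rounds of the forward pass. For ReLU networks and causal masks, we prove collapse to $O(1/\delta)$ layers of size $n^{\delta+o(1)}$, again independently of $L$.

\paragraph{Proof Idea}
The polynomial method of \cite{as23} replaces each attention layer by an average of $n^{o(1)}$ features. The features at layer $\ell$ depend on all earlier averages, so this still takes $L$ rounds. Running the network on a sample of $n^{o(1)}$ tokens takes one round, but has error $n^{-o(1)}$.

We use the sample only to choose a point of expansion. Each token regards its features, at all layers, as functions of the unknown averages, and computes their Taylor polynomials at the sampled estimate. One more round averages these polynomials over all tokens. Each token can then solve for the averages by itself, layer by layer. With $n^{\gamma}$ unknowns, a sample of size $n^{O(\sqrt\gamma)}$ and Taylor degree about $1/\sqrt\gamma$ give inverse-polynomial error at size $n^{O(\sqrt\gamma)}$.

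\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:prelim} defines the models. Section~\ref{sec:perturb} proves the perturbation bounds. Section~\ref{sec:collapse} proves Part 1 of Theorem~\ref{thm:informal}, and Section~\ref{sec:lower} proves Parts 2 and 4. Section~\ref{sec:conclusion} concludes. Part 3 and the extensions are proved in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Collapse in Deep Attention}
Rank collapse was identified in \cite{dcl21} and studied further in, among others, \cite{nab22,c26}. The closest work to this one is \cite{as25}, which introduced layer collapse. There, the shallow network is a Self-Attention Network without MLPs. We allow it token-wise maps and size $n^{o(1)}$, and in return we obtain inverse-polynomial error for growing logits. No result of \cite{as25} is used in our proofs.

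\paragraph{Algorithms for Attention}
The low-rank expansion in Section~\ref{sec:summary} is the method of \cite{as23}. It was applied to multi-layer networks, one layer at a time, in \cite{lss24}. Other dimensions and temperatures are treated in \cite{ghs25,hc26}, and the running time of many layers and heads in \cite{sxyy26}. These works concern time, while we reduce the number of layers.

\paragraph{Depth and Communication}
Communication lower bounds for one attention layer were developed in \cite{sht23,pnp24}, and Theorem~\ref{thm:one} uses their way of turning a layer into a protocol. What is new there is a hard function computed with constant logits. With unrestricted weights, depth provably helps decoders \cite{cpw24}, and it helps unmasked transformers under a conjecture on parallel computation \cite{sht24}. Propositions~\ref{prop:logit} and~\ref{prop:amp} are standard arguments in the style of \cite{sht23,sht24}, included to show that our hypotheses are needed. Pooling networks go back to Deep Sets \cite{zkr17}.

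\paragraph{Correcting a Coarse Estimate}
Refining a cheap estimate with one exact computation is an old idea. It appears in one-step and distributed statistical estimation \cite{jly19} and in parallel-in-time integration \cite{lmt01}. Averages of per-sample polynomial approximations are used as data summaries in \cite{hab17}. Appendix~\ref{app:causal} uses the control variate of \cite{jz13}. We are not aware of an earlier use of these ideas to make the number of attention layers independent of the depth at inverse-polynomial error.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:facts} lists notation and standard facts. Section~\ref{sec:deep} defines the networks to be collapsed, and Section~\ref{sec:shallow} defines the networks that replace them.

\subsection{Basic Notation and Facts}\label{sec:facts}

For any array, $\|\cdot\|$ is the largest absolute value of an entry. A polydisc is a ball for this norm in complex space. The pairing $\langle q,k\rangle=\sum_a q_ak_a$ is bilinear, also on complex vectors. For $Q\in\R^{d\times D}$, let
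\[
|Q|:=\max\{\|Qz\|_2 : z\in\CC^D,\ \|z\|\le1\}.
\]
Thus $|\langle Qz,Kz'\rangle|\le |Q||K|\,\|z\|\|z'\|$. Logarithms are natural unless marked.

\begin{fact}[Schwarz and Cauchy estimates]\label{fac:cauchy}
Let $f$ be holomorphic with $\|f\|\le Y$ on the polydisc of radius $\varrho$ about $z_0$.
\begin{enumerate}
\item On this polydisc, $\|f(z)-f(z_0)\|\le 2Y\|z-z_0\|/\varrho$.
\item Each Taylor coefficient of total degree $j$ at $z_0$ is bounded by $Y\varrho^{-j}$.
\item If $\theta\ge2$ and $\|z-z_0\|\le\varrho/\theta$, the degree-$r$ Taylor polynomial at $z_0$ is within $Y\theta^{-r}$ of $f(z)$.
\end{enumerate}
\end{fact}
Items 1 and 3 follow by restricting $f$ to the complex line through $z_0$ and $z$. The next fact follows by taking neighborhoods in a power of a constant-degree expander \cite{hlw06}.

\begin{fact}[Expander sampling]\label{fac:expander}
For every $n$ and $\sigma\in(0,1/2)$, there are multisets $I_1,\dots,I_n$ of elements of $[n]$, of common size $\sigma^{-O(1)}$, such that every $f\in\R^n$ satisfies $\frac1n\sum_i(\avg_{I_i}f-\avg_{[n]}f)^2\le\sigma^2\|f\|^2$.
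\end{fact}

\begin{fact}[Indexing \cite{knr99}]\label{fac:index}
Suppose Alice has $N$ bits and sends one message to Bob, who has an index. If Bob recovers the indexed bit with probability $2/3$, using shared randomness, then the message has $\Omega(N)$ bits.
\end{fact}

\subsection{Deep Networks}\label{sec:deep}

A \emph{deep network} is defined as in Definition~\ref{def:san}, except that
\[
h_i^\ell=F_\ell(h_i^{\ell-1},a_i^\ell),\qquad a_i^\ell=(a_i^{\ell,1},\dots,a_i^{\ell,H}),
\]
for a map $F_\ell:\R^D\times\R^{HD}\to\R^D$. This map contains the value matrices, the skip connection, and any MLP or normalization. Positional encodings are part of $X$.

\begin{definition}[Regular input]\label{def:regular}
Let $B\ge1$ and $\Gamma\ge2$. An input $X$ is $(B,\Gamma)$-regular if there are $M\ge1$, $\alpha_\ell\ge1$ and $\beta_\ell\ge0$ such that the following hold on input $X$.
\begin{itemize}
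\item {\bf Small logits.} Every query $Q_{\ell,c}h_i^{\ell-1}$ and key $K_{\ell,c}h_i^{\ell-1}$ has Euclidean norm at most $\sqrt B$.
\item {\bf Smoothness.} $F_\ell$ extends holomorphically to the polydisc of radius $1/\Gamma$ about each $(h_i^{\ell-1},a_i^\ell)$. On it, $\|F_\ell(h,a)-F_\ell(h',a')\|\le\alpha_\ell\|h-h'\|+\beta_\ell\|a-a'\|$.
\item {\bf Stability.} We have $\|h_i^\ell\|\le M$ for all $i,\ell$. Each of $L,H,D,M,|Q_{\ell,c}|,|K_{\ell,c}|$ is at most $\Gamma$, and so is the amplification
\[
\Lambda:=\prod_{\ell=1}^L\lambda_\ell,\qquad
\lambda_\ell:=\alpha_\ell+\beta_\ell\Big(2+12M^2\max_c|Q_{\ell,c}||K_{\ell,c}|\Big).
\]
\end{itemize}
\end{definition}

Consider a constant-depth transformer with GELU or SiLU MLPs and layer normalization. If its dimensions, its weights and the reciprocal of its normalization stabilizer are $n^{o(1)}$, then the last two conditions hold with $\Gamma=n^{o(1)}$. Pre-normalization is expressed by keeping a normalized copy in the state.

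For a Self-Attention Network, let $v_\ell=\sum_c\|V_{\ell,c}\|_{\infty\to\infty}$. Its \emph{total value norm} is $v=\sum_\ell v_\ell$, and its \emph{logit scale} is $\max_{\ell,c}|Q_{\ell,c}||K_{\ell,c}|$. We use operator norms because the entrywise norm is not submultiplicative.

\subsection{Shallow Networks}\label{sec:shallow}

\begin{definition}[Shallow network]\label{def:shallow}
A shallow network alternates multi-head softmax attention layers with arbitrary token-wise maps, starting and ending with a token-wise map. These maps may depend on the position of the token.

The network has \emph{size} $wp$, where $p\ge\log_2n$, if the following hold. The state of a token has at most $w$ entries. So do its queries, keys and values in one layer, over all heads. All these entries are multiples of $2^{-p}$ of magnitude at most $2^p$. Each head output is delivered with an arbitrary error of at most $2^{-p}$ per entry, and accuracy guarantees must hold for all such errors.

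A \emph{pooling network} uses only zero logits. A \emph{randomized} network is a distribution over networks that does not depend on the input.
\end{definition}

\begin{remark}\label{rem:pool}
With $O(\log n)$ extra bits of precision, each token recovers a pooled sum exactly by rounding. A pooling layer can therefore also \emph{gather} the states of a fixed list of tokens: each listed token writes its state into its own slot, and all other tokens write zero there.
\end{remark}

\section{Perturbation Property}\label{sec:perturb}

We study one attention head in Section~\ref{sec:head}, its low-rank form in Section~\ref{sec:summary}, and the whole network in Section~\ref{sec:trajectory}.

\subsection{Perturbation Property of One Head}\label{sec:head}

For a probability vector $\mu$ on $[n]$, define
\[
\Att_\mu(h;h_1,\dots,h_n):=\frac{\sum_j\mu_je^{\langle Qh,Kh_j\rangle}h_j}{\sum_j\mu_je^{\langle Qh,Kh_j\rangle}}.
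\]

\begin{lemma}\label{lem:head}
Let $\kappa=|Q||K|$ and $M\ge1$. Let $h,h_1,\dots,h_n$ be real vectors of norm at most $M$. Perturb each by a complex vector of norm at most $\zeta\le1$, where $3\kappa M\zeta\le1/4$. Then the denominator keeps at least half of its modulus, and $\Att_\mu$ changes by at most $(2+12\kappa M^2)\zeta$.
\end{lemma}
\begin{proof}
The $j$-th logit changes by some $\delta_j$ with $|\delta_j|\le\eta:=3\kappa M\zeta$. Hence $|e^{\delta_j}-1|\le1.2\eta\le0.3$. Let $\pi_j$ be the original attention weights. The denominator is multiplied by $E=\sum_j\pi_je^{\delta_j}$, and $|E|\ge0.7$. The new weights are $\pi'_j=\pi_je^{\delta_j}/E$, so
\[
\sum_j|\pi_j'-\pi_j|\le 2.4\eta/0.7\le4\eta\le1 .
\]
The output changes by at most $\zeta\sum_j|\pi'_j|+M\sum_j|\pi'_j-\pi_j|\le2\zeta+4\eta M$.
\end{proof}

\subsection{Perturbation Property of Summaries}\label{sec:summary}

Until the end of Section~\ref{sec:collapse}, fix a deep network, parameters $B,\Gamma$, and a $(B,\Gamma)$-regular input $X$. Fix $\tau\in(0,1)$ and an integer $g\ge8B$ with $(4eB/g)^g\le\tau$. Set
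\begin{align}\label{eq:params}
R=\binom{d+g}{g},\qquad G=\max\{100,\Gamma,e^{4B},R,\log(n/\tau)\},\qquad \rho=G^{-6},\qquad\omega_0=G^{-14}.
\end{align}
In the lemmas we assume $\tau\le G^{-68}$. We let $x_i'$ be $x_i$ rounded to $O(\log(1/\tau))$ bits, so that $\|x_i'-x_i\|\le\tau$.

Let $\mathbb B=\{q\in\CC^d:\|q\|_2\le2\sqrt B\}$. For each of the $R$ multi-indices $\nu$ of degree at most $g$, put
\[
\sigma_\nu=\max_{q\in\mathbb B}|q^\nu|,\qquad \phi_\nu(q)=q^\nu/\sigma_\nu,\qquad\chi_\nu(k)=\sigma_\nu k^\nu/\nu! .
\]
Then $\langle\phi(q),\chi(k)\rangle=\sum_{j\le g}\langle q,k\rangle^j/j!$. For $q,k\in\mathbb B$, we have
\begin{align}\label{eq:features}
\|\phi(q)\|\le1,\qquad\|\chi(k)\|\le e^{4B},\qquad|\langle\phi(q),\chi(k)\rangle-e^{\langle q,k\rangle}|\le\tau.
\end{align}
The second bound follows from $|q^\nu k^\nu|/\nu!\le\exp(\sum_a|q_ak_a|)$. The third follows from $\sum_{j>g}(4B)^j/j!\le(4eB/g)^g$.

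\begin{definition}[Summary]\label{def:summary}
A summary is a list $s$ of matrices $s^{\ell,c}\in\CC^{R\times(1+D)}$, one for each layer and head. It has $m=LHR(D+1)\le G^5$ entries. Define the contribution of a state $h$, and the true summary, by
\[
\psi^{\ell,c}(h)=\chi(K_{\ell,c}h)\,(1,h^\top),\qquad s_*^{\ell,c}=\frac1n\sum_j\psi^{\ell,c}(h_j^{\ell-1}).
\]
Write $\phi(Q_{\ell,c}h)^\top s^{\ell,c}=(Z,N^\top)$, and let $\Read^{\ell,c}(h;s)=N/Z$. Omitting $c$ means taking all heads. The trajectory of a token $x$ under $s$, and its contributions, are
\begin{align*}
\Phi^0(x;s)&=x,\\
\Phi^\ell(x;s)&=F_\ell\big(\Phi^{\ell-1}(x;s),\ \Read^\ell(\Phi^{\ell-1}(x;s);s)\big),\\
\Psi^\ell(x;s)&=\psi^\ell(\Phi^{\ell-1}(x;s)).
\end{align*}
\end{definition}

The maps $\Phi^\ell$ and $\Psi^\ell$ do not depend on $X$. Moreover, $\Psi^\ell$ uses only $s^1,\dots,s^{\ell-1}$.

A state within $\rho$ of a true state has its queries and keys in $\mathbb B$. By Eq.~\eqref{eq:features} and Fact~\ref{fac:cauchy}, whenever $\|h'-h_j^{\ell-1}\|\le\rho$,
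\begin{align}\label{eq:psi}
\|\psi^\ell(h')\|\le2G^2,\qquad\|\psi^\ell(h')-\psi^\ell(h_j^{\ell-1})\|\le4G^8\|h'-h_j^{\ell-1}\|.
\end{align}

\begin{lemma}\label{lem:read}
Suppose the following conditions hold.
\begin{itemize}
\item $\mu$ is a probability vector, and $\tau\le\omega\le\omega_0$.
\item $h'$ is within $\rho$ of some $h_i^{\ell-1}$, and each $h'_j$ is within $\rho$ of $h_j^{\ell-1}$. These vectors may be complex.
\item $\|s^{\ell}-\sum_j\mu_j\psi^{\ell}(h'_j)\|\le\omega$.
\end{itemize}
Then, in each head, $\Read^{\ell,c}(h';s)$ is defined and is within $G^4\omega$ of $\Att_\mu(h';h'_1,\dots,h'_n)$.
\end{lemma}
\begin{proof}
Let $Z',N'$ be the denominator and numerator of $\Att_\mu(h';h'_1,\dots,h'_n)$. At the true states, the denominator is at least $e^{-B}\ge1/G$. Lemma~\ref{lem:head} gives $|Z'|\ge1/(2G)$ and $\|N'/Z'\|\le M+1\le2G$.

By Eq.~\eqref{eq:features}, $(Z,N)$ is within $R\omega+(M+1)\tau\le3G\omega$ of $(Z',N')$. Hence $|Z|\ge1/(4G)$, and
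\[
\Big\|\frac NZ-\frac{N'}{Z'}\Big\|\le\frac{\|N-N'\|+\|N'/Z'\|\,|Z-Z'|}{|Z|}\le4G\cdot3G\omega\cdot(1+2G)\le G^4\omega.\qedhere
\]
\end{proof}

\subsection{Perturbation Property of Trajectories}\label{sec:trajectory}

\begin{lemma}[Holomorphy]\label{lem:holo}
For all $i$ and $\ell$, the map $s\mapsto\Psi^\ell(x_i';s)$ is holomorphic and bounded by $2G^2$ on the polydisc of radius $\omega_0$ about $s_*$.
\end{lemma}
\begin{proof}
Let $e_\ell=\|\Phi^\ell(x_i';s)-h_i^\ell\|$, and assume inductively that $e_{\ell-1}\le\rho$. Apply Lemmas~\ref{lem:read} and~\ref{lem:head} with uniform $\mu$ and $h'_j=h_j^{\ell-1}$. In each head, the value read at layer $\ell$ differs from $a_i^{\ell,c}$ by at most
\[
(2+12M^2|Q_{\ell,c}||K_{\ell,c}|)\,e_{\ell-1}+G^4\omega_0<1/G.
\]
So the argument of $F_\ell$ lies in its polydisc of holomorphy. Since $\beta_\ell\le\Lambda\le G$, we get $e_\ell\le\lambda_\ell e_{\ell-1}+G^5\omega_0$. Therefore $e_\ell\le\Lambda(1+LG^5)\omega_0<\rho$, which continues the induction. Every step is a composition of holomorphic maps, and Eq.~\eqref{eq:psi} gives the bound.
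\end{proof}

The next lemma says that a summary which nearly reproduces itself is nearly correct. It is important that the factors $R$ and $e^{B}$ are lost only once, and not once per layer.

\begin{lemma}[Self-consistency]\label{lem:consistent}
Let $\mu$ be a probability vector, and let $\tau\le\omega\le\omega_0$. Suppose that for every $\ell\le\ell_0$,
\begin{itemize}
\item[(a)] $\|\sum_j\mu_j\psi^\ell(h_j^{\ell-1})-s_*^\ell\|\le\omega$, and
\item[(b)] $\|\sum_j\mu_j\Psi^\ell(x'_j;s)-s^\ell\|\le\omega$.
\end{itemize}
Then for all $\ell\le\ell_0$ and all $i\in[n]$, the state $\Phi^\ell(x'_i;s)$ is defined, and
\[
\|\Phi^\ell(x'_i;s)-h_i^\ell\|\le4G^7\omega,\qquad\|s^\ell-s_*^\ell\|\le G^{16}\omega.
\]
\end{lemma}
\begin{proof}
Let $e_\ell=\max_i\|\Phi^\ell(x'_i;s)-h_i^\ell\|$, so $e_0\le\omega$. Assume $e_{\ell-1}\le\rho$. Fix a head, and write $h'_j=\Phi^{\ell-1}(x'_j;s)$ and $h_j=h_j^{\ell-1}$. We make three comparisons.
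\begin{itemize}
\item By (b) and Lemma~\ref{lem:read}, $\Read^{\ell,c}(h'_i;s)$ is within $G^4\omega$ of $\Att_\mu(h'_i;h'_1,\dots,h'_n)$.
\item By Lemma~\ref{lem:head}, this is within $(2+12M^2|Q_{\ell,c}||K_{\ell,c}|)e_{\ell-1}$ of $\Att_\mu(h_i;h_1,\dots,h_n)$.
\item This in turn is within $2G^4\omega$ of $a_i^{\ell,c}$. Indeed, by (a) and Lemma~\ref{lem:read}, both are within $G^4\omega$ of $\Read^{\ell,c}(h_i;s_*)$.
\end{itemize}
The total is less than $1/G$, so the Lipschitz bound on $F_\ell$ applies. It gives $e_\ell\le\lambda_\ell e_{\ell-1}+3G^5\omega$. Hence
\[
e_\ell\le\Lambda(1+3LG^5)\omega\le4G^7\omega\le\rho.
\]
Finally, (a), (b) and Eq.~\eqref{eq:psi} give $\|s^\ell-s_*^\ell\|\le2\omega+4G^8e_{\ell-1}\le G^{16}\omega$.
\end{proof}

\section{Layer Collapse Property}\label{sec:collapse}

Section~\ref{sec:coarse} finds a coarse estimate of $s_*$, and Section~\ref{sec:correct} corrects it with one pooling layer. Section~\ref{sec:together} combines the two. Fix an integer $r\ge2$, and set
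\[
\theta=\max\{2,\tau^{-1/r}\},\qquad\omega_1=\frac{\omega_0}{3\theta},\qquad\omega_2=G^{-17}\omega_1.
\]
Since $\tau\le G^{-68}$, we have $\theta\le\tau^{-1/2}$, and so
\begin{align}\label{eq:slack}
\omega_1\ge G^{-15}\tau^{1/2}\ge G^{19}\tau,\qquad\omega_2\ge\tau.
\end{align}

\subsection{A Coarse Estimate of All Layers}\label{sec:coarse}

\begin{lemma}\label{lem:coarse}
At size $(G\theta)^{O(1)}$, all tokens can be given a common real summary $\wh s$ with $\|\wh s-s_*\|\le\omega_1$, in either of two ways.
\begin{itemize}
\item {\bf Part 1.} By one randomized pooling layer, with probability at least $1-1/n$.
\item {\bf Part 2.} By two deterministic attention layers.
\end{itemize}
\end{lemma}
\begin{proof}
For a multiset $I$ of positions, define $s_I$ layer by layer through
\[
s_I^\ell=\avg_{j\in I}\Psi^\ell(x'_j;s_I).
\]
If a division by zero occurs, or if an entry exceeds $G^3$ in magnitude, set $s_I=0$. A token that knows $(x'_j)_{j\in I}$ can compute $s_I$.

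Call $I$ \emph{good} if its empirical distribution satisfies condition (a) of Lemma~\ref{lem:consistent} at all layers, with $\omega=\omega_2$. Condition (b) holds by construction. Applying that lemma for $\ell_0=1,\dots,L$ in turn shows that, for good $I$, neither exception occurs and
\[
\|s_I-s_*\|\le G^{16}\omega_2=\omega_1/G.
\]
Being good is a condition on the averages of $m$ functions on $[n]$. These functions do not depend on $I$, and they are bounded by $2G^2$.

{\bf Proof of Part 1.}
Let $I$ consist of $t=\lceil G^6/\omega_2^2\rceil$ independent uniform positions. By Hoeffding's inequality, $I$ fails to be good with probability at most
\[
2m\exp(-t\omega_2^2/(8G^4))\le2G^5e^{-G^2/8}\le e^{-G}\le1/n.
\]
Gather the sampled tokens as in Remark~\ref{rem:pool}. Let $\wh s$ be $s_I$ rounded to accuracy $\tau$.

{\bf Proof of Part 2.}
Take $I_1,\dots,I_n$ from Fact~\ref{fac:expander} with $\sigma=\omega_2^2$. In the first layer, token $i$ reads the tokens in $I_i$, using one head for each. The key of token $j$ is the $\pm1$ binary code of $j$. The query is the code of the desired position, multiplied by a large enough constant times $\log(n/\tau)$. Rounding the head output then recovers the desired $x'_j$ exactly.

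The second layer pools the summaries $s_{I_i}$, and $\wh s$ is their average, computed to accuracy $\tau$. By Chebyshev's inequality, the fraction of $I_i$ that are not good is at most $m\cdot4G^4\sigma^2/\omega_2^2\le4G^9\omega_2^2$. Every $s_{I_i}$ is within $2G^3$ of $s_*$. Thus
\[
\|\wh s-s_*\|\le\omega_1/G+8G^{12}\omega_2^2+\tau\le\omega_1.\qedhere
\]
\end{proof}

\subsection{Correcting All Layers at Once}\label{sec:correct}

\begin{lemma}\label{lem:correct}
Suppose each token $i$ holds $x'_i$ and a common real summary $\wh s$ with $\|\wh s-s_*\|\le\omega_1$. After one pooling layer of size $G^{O(r)}$, each token $i$ can compute $h_i^L$ to error $G^{11}\tau$.
\end{lemma}
\begin{proof}
Let $P_j^\ell$ be the degree-$r$ Taylor polynomial of $s\mapsto\Psi^\ell(x'_j;s)$ at $\wh s$. Token $j$ can compute it from $x'_j$ and $\wh s$. By Lemma~\ref{lem:holo}, this function is holomorphic and bounded by $2G^2$ on the polydisc of radius $2\omega_0/3$ about $\wh s$. By Fact~\ref{fac:cauchy}, its coefficients are at most $G^{O(r)}$.

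Over all layers there are at most $m(m+1)^r$ coefficients. Each token rounds them to accuracy $\tau(m+1)^{-r}$, and the layer pools them. This has size $G^{O(r)}$. Let $P^\ell$ be the resulting approximation of $\frac1n\sum_jP_j^\ell$. It involves only $s^1,\dots,s^{\ell-1}$. Each token now computes
\[
\wt s^{\,\ell}=P^\ell(\wt s^{\,1},\dots,\wt s^{\,\ell-1}),\qquad\ell=1,\dots,L,
\]
and token $i$ outputs $\Phi^L(x_i';\wt s)$.

We claim that $\wt s$ satisfies the conditions of Lemma~\ref{lem:consistent} with uniform $\mu$ and $\omega=G^3\tau$. Condition (a) holds with zero error. Suppose (b) holds for the layers below $\ell$. On those layers, Lemma~\ref{lem:consistent} and Eq.~\eqref{eq:slack} give
\[
\|\wt s-\wh s\|\le G^{19}\tau+\omega_1\le2\omega_1=\frac{2\omega_0/3}{\theta}.
\]
Therefore
\[
\Big\|\frac1n\sum_j\Psi^\ell(x'_j;\wt s)-\wt s^{\,\ell}\Big\|
\le\max_j\|\Psi^\ell(x'_j;\wt s)-P_j^\ell(\wt s)\|+\tau
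\le2G^2\theta^{-r}+\tau
\le G^3\tau.
\]
The first step accounts for the rounding, the second step is item 3 of Fact~\ref{fac:cauchy}, and the last step uses $\theta^{-r}\le\tau$. This proves (b) at layer $\ell$, and hence the claim. By Lemma~\ref{lem:consistent}, the output error is at most $4G^{10}\tau$.
\end{proof}

\subsection{Putting it All Together}\label{sec:together}

\begin{theorem}[Layer collapse]\label{thm:main}
Fix a deep network and parameters $B\ge1$, $\Gamma\ge2$, $\tau\in(0,1)$. Let $g\ge8B$ be an integer with $(4eB/g)^g\le\tau$, and define $G$ by Eq.~\eqref{eq:params}. For every integer $r\ge2$, the following networks exist, each of size $G^{O(r)}\tau^{-O(1/r)}$.
\begin{itemize}
\item A randomized pooling network with two layers which, on each $(B,\Gamma)$-regular input, has error at most $G^{70}\tau$ at all tokens with probability at least $1-1/n$.
\item A deterministic network with three attention layers which has error at most $G^{70}\tau$ on all $(B,\Gamma)$-regular inputs.
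\end{itemize}
The implied constants are absolute.
\end{theorem}
\begin{proof}
If $\tau>G^{-68}$, output zero, which has error at most $M\le G^{70}\tau$. Otherwise, follow Lemma~\ref{lem:coarse} with Lemma~\ref{lem:correct}. Neither construction depends on $X$.
\end{proof}

\begin{corollary}[Part 1 of Theorem~\ref{thm:informal}]\label{cor:main}
If $d=O(\log n)$, $B=o(\log n)$ and $\Gamma=n^{o(1)}$, then for every constant $C>0$ both networks achieve error $n^{-C}$ at size $n^{o(1)}$. This applies to all inputs of a Self-Attention Network with $d=O(\log n)$, $LHD=n^{o(1)}$, total value norm $O(1)$ and logit scale $o(\log n)$.
\end{corollary}
\begin{proof}
Let $\tau=n^{-C-1}$ and $u=(\log n)/B$, so $u\to\infty$. Take $g=\lceil\log n/\sqrt{\log u}\rceil$. For large $n$ we have $g/(4eB)\ge\sqrt u$, and so $(4eB/g)^g\le n^{-\sqrt{\log u}/2}\le\tau$. Since $g=o(\log n)$ and $d=O(\log n)$, we have $R\le(e(d+g)/g)^g=n^{o(1)}$.

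Thus $G=n^\gamma$ with $\gamma\to0$. With $r=\lceil\gamma^{-1/2}\rceil$, the size is $n^{O(\sqrt\gamma)}$ and the error is $n^{70\gamma-C-1}\le n^{-C}$.

Now take a Self-Attention Network with logit scale $b$. Rescale each head so that $|Q|=|K|\le\sqrt b$. All states are bounded by $\prod_\ell(1+v_\ell)\le M:=e^v$. Definition~\ref{def:regular} holds with $B=\max\{1,M^2b\}$, $\alpha_\ell=1$ and $\beta_\ell=v_\ell$. The amplification is at most $\exp(v(2+12M^2b))=n^{o(1)}$.
\end{proof}

\begin{remark}
The token-wise maps are explicit. They run the network on a sample, do arithmetic on truncated power series, and evaluate polynomials. For a Self-Attention Network as in Corollary~\ref{cor:main}, this takes $n^{o(1)}$ arithmetic operations per token. The same construction is a two-pass streaming algorithm with $n^{o(1)}$ memory. After the two passes, any output $h_i^L$ can be computed from $x_i$ alone.
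\end{remark}

\section{Optimality}\label{sec:lower}

Section~\ref{sec:one} shows that two layers cannot be replaced by one. Section~\ref{sec:logit} shows that the range $o(\log n)$ cannot be enlarged. In both, the shallow network may be randomized, and it only needs to succeed with probability $2/3$ on each input.

\subsection{One Layer Is Not Enough}\label{sec:one}

\begin{theorem}[Part 2 of Theorem~\ref{thm:informal}]\label{thm:one}
There is an absolute constant $C_0$ with the following property. For every $B\in(0,1]$ and all large $n$, there is a two-layer, one-head Self-Attention Network with $d,D=O(\log n)$, total value norm $2$ and logit scale at most $B$, such that every network with one attention layer and error $\epsilon=n^{-C_0\log(2/B)}$ has size $\Omega(n/\log\log n)$.
\end{theorem}
\begin{proof}
Let $k=\lfloor\log_2n\rfloor$ and $N=2^{k-1}$, so $n/4<N\le n/2$. Let $\beta=B/(3k)$ and $\xi=e^{-\beta}$.

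{\bf The network.}
A token has a query block $y\in\R^{k+1}$, a key block $y'\in\R^{k+1}$, a flag, and two work coordinates that start at zero. In the first layer, the logit between a query block $y$ and a key block $y'$ is
\[
\frac\beta2\sum_{j\le k}y_jy'_j+2k\beta\,y_{k+1}y'_{k+1}.
\]
Splitting the coefficients evenly between $Q$ and $K$ gives logit scale $5k\beta/2\le B$. This layer writes the attention average of the flags to the first work coordinate. The second layer has zero logits. It writes the average of the first work coordinate to the second.

{\bf The input.}
Alice has bits $z_a\in\{\pm1\}$ for $a\in\{\pm1\}^{k-1}$. She owns $N$ tokens with query blocks $(a,z_a,1)$. Bob has an index $a^*$ and chooses $i\in\{0,\dots,k\}$. He owns $n-N-1$ identical tokens with flag $1$ and key block $(a^*,1,-(k/2+i)/(2k))$. All unspecified coordinates are zero, and the last token is entirely zero.

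Let $l(a)\in\{0,\dots,k\}$ be the Hamming distance between $(a,z_a)$ and $(a^*,1)$. Alice's token $a$ has logit $-\beta(l(a)+i)$ with Bob's tokens and logit $0$ with the others. Its first work coordinate becomes
\[
1-\frac1{1+c\,\xi^{l(a)+i}},\qquad\text{where } c=\frac{n-N-1}{N+1}\in[1/2,3].
\]
Every other token receives $(n-N-1)/n$. So an $\epsilon$-approximation of the output at the last token determines
\[
Y_i:=\sum_a\frac1{1+c\,\xi^{l(a)+i}}
\]
to error $n\epsilon$.

{\bf Recovering the bit.}
Consider the rational function
\[
f(t)=\prod_{l=1}^k\frac{t-\xi^l}{1-\xi^l}\ \prod_{j=0}^k\frac{1+c\xi^j}{1+c\xi^jt}.
\]
It satisfies $f(1)=1$ and $f(\xi^l)=0$ for $l\in[k]$. It vanishes at infinity and has simple poles at $t_i=-1/(c\xi^i)$. Hence $f(t)=\sum_{i=0}^k\gamma_i/(1+c\xi^it)$, where
\[
\gamma_i=\prod_{l=1}^k\frac{t_i-\xi^l}{1-\xi^l}\cdot\frac{\prod_{j=0}^k(1+c\xi^j)}{\prod_{j\ne i}(1-\xi^{j-i})}.
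\]
It follows that $\sum_i\gamma_iY_i=\sum_af(\xi^{l(a)})$. This equals $1$ if $z_{a^*}=1$, and $0$ otherwise.

We bound the coefficients. Each factor in the numerators has magnitude at most $4$. For $|j|\le k$ we have $|1-\xi^j|\ge\beta|j|/2$. Therefore
\[
|\gamma_i|\le\frac{4^{2k+1}}{(\beta/2)^{2k}\,k!\,i!\,(k-i)!}\le4\,(100/B)^{2k},
\]
where the last step uses $i!(k-i)!\ge k!/2^k$ and $k!\ge(k/e)^k$. For large enough $C_0$ we get $n\epsilon\sum_i|\gamma_i|<1/2$. So the $k+1$ approximate outputs determine $z_{a^*}$.

{\bf The protocol.}
Take a one-layer network of size $wp$, where we may assume $w\le n$. Both players know the queries of the last token. For each head, Alice sends the logarithm of her part of the softmax denominator, and the softmax average of her own values. She sends these to accuracy $2^{-2p-4}$, which takes $O(wp)$ bits in total.

Her message does not depend on $a^*$ or $i$. For every $i$, Bob combines it with his own tokens to get each head output to accuracy $2^{-p}$, and applies the final token-wise map. The players use $O(\log k)$ independent copies of the network, and Bob takes medians. Then all $k+1$ outputs are accurate with probability at least $2/3$. Fact~\ref{fac:index} gives $wp\log k=\Omega(N)$.
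\end{proof}

\subsection{Logarithmic Logits}\label{sec:logit}

\begin{proposition}[Part 4 of Theorem~\ref{thm:informal}]\label{prop:logit}
Let $8\le B\le\log n$. There is a one-layer Self-Attention Network with $d,D=O(\log n)$, total value norm $1$ and logit scale $B$, such that every pooling network with $r$ layers, size $S$ and error $1/3$ has $rS=\Omega(e^{B/2})$.
\end{proposition}
\begin{proof}
Let $N=\lfloor e^{B/2}/20\rfloor$. A random choice gives $u_1,\dots,u_N\in\{\pm1\}^k$, with $k=O(\log n)$, whose pairwise inner products are at most $k/2$. The logit is $B/k$ times the inner product of a query block and a key block.

Let $z\in\{0,1\}^N$. For each $a\in[N]$, the input has one token with query block $u_a$. It also has $\lfloor n/N\rfloor-1\ge n/(2N)$ tokens with key block $u_a$ and value $z_a$. Everything else is zero. For query $a$, the matching tokens have total unnormalized weight at least $10ne^{B/2}$, and the others have at most $ne^{B/2}$. So its output is within $1/11$ of $z_a$.

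Fix a pooling network in the distribution that succeeds for at least $2/3$ of all $z$. Round its pooled averages to multiples of $2^{-p}$. They then consist of $O(rS)$ bits. The query tokens do not depend on $z$, so these bits determine their outputs, and hence determine $z$ whenever the network succeeds. Thus $2^{O(rS)}\ge\frac23\,2^N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Layer collapse holds at the accuracy of the almost linear time algorithm for attention, and over the same range of logits. In this range, a smooth and stable transformer can be replaced by two rounds of averaging and token-wise computation. A single layer is guaranteed to suffice only when the logits tend to zero. It remains open whether two attention layers suffice without randomness.

\appendix
\section*{Appendix}

{\bf Roadmap.}
Section~\ref{app:one} proves collapse to one layer for vanishing logits. Section~\ref{app:causal} treats ReLU networks and causal masks. Section~\ref{app:amp} shows that the stability condition is needed. Sections~\ref{app:limits} and~\ref{app:impact} discuss limitations and impact.

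\section{Vanishing Logits}\label{app:one}

\begin{theorem}[Part 3 of Theorem~\ref{thm:informal}]
Consider a Self-Attention Network with $D=O(\log n)$, total value norm $v=O(1)$ and logit scale at most $B=o(1)$. For every constant $C>0$, one deterministic pooling layer of size $n^{o(1)}$ achieves error $n^{-C}$ on all inputs.
\end{theorem}
\begin{proof}
We may assume $B\ge1/\log n$. Let $M=e^v$, $\varrho=1/(8MB)$ and $\tau=n^{-C-1}$. Since $\varrho\to\infty$, there is $g=o(\log n)$ with $\varrho^{1-g}\le\tau$. The number of monomials of degree at most $g$ in $D$ variables is $R=n^{o(1)}$.

Let $\Phi_X^\ell(z)$ be the state of an extra token that starts at $z$ and attends to the tokens of $X$, without affecting them. Then $h_i^\ell=\Phi_X^\ell(x_i)$, and $\|\Phi_X^\ell(z)\|\le M$ for $z\in[-1,1]^D$.

For large $n$, we claim that $\Phi_X^\ell$ is holomorphic and bounded by $\varrho+2M\sum_{j\le\ell}v_j\le2\varrho$ on the polydisc of radius $\varrho$ about $0$. Indeed, by induction the logits of the extra token have modulus at most $2\varrho MB=1/4$. Its denominators therefore do not vanish, and its attention outputs are bounded by $2M$.

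For any head of layer $\ell$ and any real $h$ with $\|h\|\le M$, the function
\begin{align}\label{eq:test}
z\mapsto e^{\langle Qh,K\Phi_X^{\ell-1}(z)\rangle}\,(1,\Phi_X^{\ell-1}(z))
\end{align}
is thus holomorphic and bounded by $3\varrho$ on the same polydisc. By Fact~\ref{fac:cauchy}, on $[-1,1]^D$ it is within $3\tau$ of a polynomial of degree $g$ with coefficients at most $3\varrho$. Let $Y$ be any input whose moments of degree at most $g$ are within $\tau/(\varrho R)$ of those of $X$. Then the averages of \eqref{eq:test} over $X$ and over $Y$ differ by at most $9\tau$.

Let $e_\ell$ be the supremum of $\|\Phi_X^\ell(z)-\Phi_Y^\ell(z')\|$ over $z,z'\in[-1,1]^D$ with $\|z-z'\|\le\tau$. Replacing the attended states $\Phi_X^{\ell-1}(x_j)$ by $\Phi_X^{\ell-1}(y_j)$ changes a head output by $O(\tau)$, because the normalized denominators are $\Omega(1)$. Next, replacing $\Phi_X^{\ell-1}$ by $\Phi_Y^{\ell-1}$ and $z$ by $z'$ changes it by $O(e_{\ell-1})$, by Lemma~\ref{lem:head}. Hence
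\[
e_\ell\le(1+O(v_\ell))\,e_{\ell-1}+O(v_\ell\tau),
\]
and so $e_L=O(\tau)$.

The shallow network pools the $R$ moments to accuracy $\tau/(2\varrho R)$. Token $i$ picks any input $Y$ that matches the received moments to this accuracy. It outputs $\Phi_Y^L$ of its own rounded input.
\end{proof}

\section{ReLU Networks and Causal Masks}\label{app:causal}

In a causal layer, token $i$ sees only the tokens $j\le i$. Call an input \emph{weakly regular} if Definition~\ref{def:regular} holds without holomorphy, with the Lipschitz bound required only at real points. This allows ReLU.

\begin{theorem}
Consider a deep network, unmasked or causal, with $d=O(\log n)$, $B=o(\log n)$ and $\Gamma=n^{o(1)}$. Fix constants $C\ge1$ and $\delta\in(0,1)$. There is a randomized pooling network with the same mask, $O(C/\delta)$ layers and size $n^{\delta+o(1)}$, which has error $n^{-C}$ on each weakly regular input with probability at least $1-1/n$, for large $n$.
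\end{theorem}
\begin{proof}
Choose $\tau=n^{-C-1}$ and $G=n^{o(1)}$ as in Corollary~\ref{cor:main}. Lemmas~\ref{lem:head} and~\ref{lem:read} and Eq.~\eqref{eq:psi} use neither the mask nor the smoothness of $F_\ell$, so they still hold. Let $U_i$ be the uniform distribution on the $n_i$ tokens visible to $i$. We work in rounds. Each token keeps an estimate $(\wh h_i^\ell)_\ell$ of its trajectory, and $\epsilon\le\rho$ bounds the error of all estimates.

{\bf One round.}
Let $t=\lceil n^\delta\rceil$. For each $0\le a\le\lceil\log_2n\rceil$, draw $t$ fresh uniform positions from $[\min\{2^a,n\}]$. Let $\mu_i$ be the empirical distribution of those draws at scale $a=\lceil\log_2n_i\rceil$ that are visible to $i$. With probability $1-e^{-\Omega(t)}$ there are at least $t/4$ of them. Given their number, they are independent samples from $U_i$. Define
\[
\Delta_i^\ell=\sum_j(U_{ij}-\mu_{ij})\,\psi^\ell(\wh h_j^{\ell-1}).
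\]
In the first round there are no estimates yet, and we set $\Delta=0$ and $\epsilon=1$.

The new trajectories $h'$ start from the rounded inputs. At layer $\ell$, token $i$ reads from the summary $\sum_j\mu_{ij}\psi^\ell(h_j'^{\,\ell-1})+\Delta_i^\ell$ and applies $F_\ell$. Two pooling layers implement this. The first pools all contributions and gathers the sampled ones, which gives $\Delta_i$ to token $i$. The second gathers $(x'_j,\Delta_j)$ from the sampled tokens. Token $i$ can then compute the new trajectories of all sampled tokens visible to it, and its own.

{\bf The error.}
Let $\Delta_*$ be defined like $\Delta$, using the true trajectories. By Hoeffding's inequality and Eq.~\eqref{eq:psi}, with probability $1-n^{-\omega(1)}$,
\[
\|\Delta_*\|\le2G^3/\sqrt t,\qquad\|\Delta-\Delta_*\|\le4G^9\epsilon/\sqrt t+2\tau,
\]
where $2\tau$ accounts for rounding.

Fix a token $i$, a layer and a head. Let $E(h',\Delta)$ be the value read, minus $\Att_{\mu_i}(h'_i;h'_1,\dots,h'_n)$. By Lemma~\ref{lem:read}, $E$ is holomorphic and bounded by $G^4\max\{\tau,\|\Delta\|\}$ when the states are within $\rho$ of the true states $h$ and $\|\Delta\|\le\omega_0$. We apply item 1 of Fact~\ref{fac:cauchy} in $\Delta$ with radius $\omega_0/2$, and then in $h'$ with radius $\rho$. For large $n$, this gives
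\[
\|E(h',\Delta)-E(h,\Delta_*)\|\le4G^4\|\Delta-\Delta_*\|+G^{-2}\|h'-h\|.
\]
At $(h,\Delta_*)$ the summary equals $\sum_jU_{ij}\psi^\ell(h_j^{\ell-1})$, so the value read is within $G^4\tau$ of $a_i^{\ell,c}$. Together with Lemma~\ref{lem:head}, the new errors satisfy
\[
e_\ell\le(\lambda_\ell+1/G)\,e_{\ell-1}+G^6(\|\Delta-\Delta_*\|+\tau).
\]
Since $\prod_\ell(\lambda_\ell+1/G)\le3\Lambda$, the new error is at most $G^{O(1)}(\epsilon/\sqrt t+\tau)$. For large $n$ this is below $\rho$, and it is at most $n^{-\delta/4}\epsilon+G^{O(1)}\tau$. After $\lceil4(C+1)/\delta\rceil$ rounds, the error is at most $n^{-C}$.
\end{proof}

\section{The Stability Condition Is Needed}\label{app:amp}

We use the pointer chasing bound of \cite{nw93}. Alice and Bob each hold the outgoing pointers of one side of a bipartite graph on $N$ vertices. For constant $k$, a randomized protocol that finds the $k$-th successor of a fixed vertex with fewer than $k$ messages must send $\Omega(N)$ bits.

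\begin{proposition}\label{prop:amp}
For all constants $r$ and $\delta>0$, there is a constant-depth network with zero logits and polynomial maps $F_\ell$ such that every pooling network with $r$ layers and error $1/3$ on its $(1,n^\delta)$-regular inputs has size $n^{\Omega(1)}$.
\end{proposition}
\begin{proof}
Let $k=r+2$. Identify the vertices with $\{\pm1\}^u$, where $N=2^u$, and let $\pi$ be the pointer map. Each vertex $a$ has $\lfloor n/N\rfloor$ tokens with state $(a,\pi(a),z,y)$. The remaining tokens are zero. Initially $z=0$, and $y=\pi(a)$ at the start vertex and $y=0$ elsewhere. Each layer computes the average $\bar y$ and sets
\[
z\leftarrow\frac n{\lfloor n/N\rfloor}\,\bar y,\qquad y\leftarrow\pi(a)\prod_{j=1}^u\frac{1+a_jz_j}2.
\]
After $k$ layers, $z$ is the $k$-th successor. On polydiscs of radius $1/(10Nu)$ the Lipschitz constants are $O(Nu)$. These inputs are therefore regular with $\Gamma=(Nu)^{O(k)}$, which is at most $n^\delta$ for some $N=n^{\Omega(1)}$.

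The players simulate $r$ pooling layers by exchanging partial sums. Alice sends her sum for layer $1$, Bob sends his for layers $1$ and $2$, Alice sends hers for layers $2$ and $3$, and so on. Including the answer, this takes $r+1<k$ messages, each of length proportional to the size. The size is thus $\Omega(N)$.
\end{proof}

\section{Limitations}\label{app:limits}

The theorems reduce the number of attention layers. They do not reduce the sequential computation inside a token, which still grows with $L$, and the token-wise maps may have large weights. The size $n^{o(1)}$ is asymptotic, and we make no claim about practical context lengths. Propositions~\ref{prop:logit} and~\ref{prop:amp} are lower bounds against pooling networks only. For general multi-layer attention with arbitrary token-wise maps, such bounds face barriers from circuit complexity \cite{cpw24}.

\section{Broader Impact}\label{app:impact}

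This work is theoretical. It identifies conditions under which further rounds of attention add no expressive power, which may inform the design of efficient architectures and of distributed inference.

\end{document}
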